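# Planning in Deep, Sparse Belief Trees Is Polynomial in the Size of One Scenario

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning from a simulator when a candidate generator restricts the available actions, as in Bayesian reinforcement learning by deep, sparse sampling. Such a restriction can make the tree of plans small. Sparse sampling still draws many observations per decision, so its cost stays exponential in the number of successive decisions. We show that this cost is avoidable. Let $n$ bound the expected size of the tree obtained by drawing one successor per available action. Then an $\varepsilon$-optimal closed-loop policy can be executed with $(n/\varepsilon)^{O(1)}$ simulator calls. The exponent is absolute, and nothing is assumed about the tree's depth or shape, the state space or the prior. We also obtain a stochastic counterpart of the guarantee for Levin tree search, which applies to search guided by Thompson sampling.

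## 1 INTRODUCTION

In Bayesian reinforcement learning, an agent keeps a belief over environments and chooses actions for both their reward and the information they bring. The best such policy solves a planning problem in a tree of beliefs. This tree branches on the agent's choices and on its observations.

Grover, Basu and Dimitrakakis (2020) reduce the first kind of branching. Their algorithm, DSS, chooses among $N$ generated policies and reconsiders its choice every $K$ steps. Each choice is evaluated with $M$ sampled continuations, so $H$ stages give a tree of size $(NM)^H$.

The factor $M^H$ limits what a better generator can achieve. For example, suppose the agent may change its policy three times in $T$ steps, at moments of its choosing. There are only polynomially many plans. But every step is now a decision, and sparse sampling draws $M^T$ paths.

In this paper we prove that branching on observations never costs more than a fixed polynomial in the size of the tree with $M=1$ and in the inverse accuracy. Solving that tree does not itself give the answer, because its maximisations see the future. If many actions each pay a fair coin flip, it reports a value near $1$ instead of $1/2$. Our algorithm, Thinned Sparse Sampling (TSS), approximates the true closed-loop optimum.

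Section 2 gives the model and earlier work, and Section 3 describes TSS. Section 4 states the guarantees, which Section 5 applies to belief trees. Complete proofs are in the appendices.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Markov Decision Process (MDP)

**Definition 1.** A *planning problem* has a standard Borel state space and an initial state $x_0$. Each state $x$ has a finite set $\mathcal A(x)$ of available actions. A state without actions is *terminal* and pays $r(x)\in[0,1]$. A *simulator call* takes a previously seen state and an available action. It returns an independent successor, together with its action set or payoff.

The optimal value $V^*$ is the supremum of the expected terminal payoff over all history-dependent policies. Running rewards are covered by storing their normalised sum in the state.

**Definition 2.** The *scenario tree* is grown from $x_0$ by drawing one successor for every available action, recursively. Its number of nodes is $Z$.

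Throughout, *error* means root-mean-square error and *cost* means expected number of simulator calls. Every call to a subroutine uses fresh randomness.

### 2.2 Bayes Adaptive MDP (BAMDP)

For an unknown MDP, the hyper-state $\omega_t=(s_t,\beta_t)$ combines the physical state and the posterior. Hyper-states form an MDP whose optimal policy is Bayes-optimal (Duff, 2002). Its simulator draws an observation from the posterior predictive distribution and updates the belief.

A randomised candidate generator also fits Definition 1. We run it as part of each transition and store its output in the state. The candidates then form $\mathcal A(x)$.

### 2.3 Related Work

**Lookahead:** Sparse sampling (Kearns et al., 1999a) has a cost that is independent of the number of states and exponential in depth. Wang et al. (2005) and Grover et al. (2020) restrict its choices by Thompson sampling. TrailBlazer (Grill et al., 2016) treats discounted problems, with a problem-dependent exponent. Multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023) nearly attains the rate $\varepsilon^{-2}$ for nested expectations of fixed depth, but its cost grows exponentially with that depth.

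**Scenarios and guided search:** Scenario trees are the trajectory trees of Kearns et al. (1999b). Their guarantees, like those of Somani et al. (2013), depend on the complexity of the policies being compared. Ours allow arbitrary policies. For deterministic problems, Levin tree search (Orseau et al., 2018) finds a solution after a number of expansions bounded by its depth divided by its probability under a guiding policy.

**Optimal stopping:** The closest result for deep stochastic problems that we know is by Chen and Goldberg (2018). They solve $T$-step optimal stopping with $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ simulator calls. There the scenario tree is a single path with leaves attached. Cetin et al. (2025) treat online packing with error $\varepsilon T$, and review extensions to a bounded number of stops.

**Our contribution:** We obtain a fully polynomial bound for every tree, including random trees whose shape depends on the observations. A tree can be decomposed into stopping problems nested to depth $\log_2 n$. Even a fully polynomial stopping algorithm, used as a black box, would therefore give only $(n/\varepsilon)^{O(\log n)}$. We instead control how often, and how accurately, a subtree is evaluated in terms of its share of the whole tree.

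We borrow heavy paths from Sleator and Tarjan (1983), martingale corrections from Rogers (2002) and Haugh and Kogan (2004), and the performance difference identity from Kakade and Langford (2002). Iterated and multilevel improvement of stopping rules appear in Kolodko and Schoenmakers (2006) and Belomestny et al. (2015).

## 3 THINNED SPARSE SAMPLING (TSS)

TSS works on the following normal form. Appendix B reduces general problems to it.

**Definition 3.** A problem is *budgeted* if every nonterminal state has two actions and there are known positive integers $b(x)$ and $b(x,a)$ such that
$$b(x,0)+b(x,1)\le b(x),\qquad b(y)\le b(x,a)\quad\text{for every successor }y\text{ of }(x,a).$$

Suppose we want the optimal value $Q(x,a)$ of an action with budget $n$. Take that action, and thereafter always take the action with the larger budget, breaking ties in a fixed way. This defines a Markov chain $X_0,X_1,\dots$ that terminates within $n$ steps.

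At a nonterminal state $y$ after $X_0$, let $g(y)$ be the optimal value of the other action and let $w(y)$ be that action's budget. Put $g=r$ and $w=0$ at terminal states, and $g=w=0$ at $X_0$. On every path,
$$w(X_t)\le n/2,\qquad \sum_t w(X_t)\le n. \tag{1}$$
Deciding when to leave the chain is a stopping problem:
$$V=\max(g,C),\qquad C(x)=\mathbb E_xV(X_1),$$
with $V=C=g$ at terminal states. The value we want is $C(X_0)$.

The payoff $g$ is unknown. We write $\mathrm{Pay}(y,\zeta)$ for the recursive call that estimates $g(y)$ with error $\zeta$. It is exact and free when $w(y)=0$.

**Tests.** A *test* is a randomised procedure that accepts or rejects a state and always accepts terminal states. We use the same letter $p$ for a test and its acceptance probability $p(x)$. If stopping is allowed only at accepted states, the optimal values satisfy
$$V^p=C^p+p\,(g-C^p)^+,\qquad C^p(x)=\mathbb E_xV^p(X_1),$$
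with $V^p=C^p=g$ at terminal states.

**Levels.** Put $\delta_k=2^{-k}$. Level $k$ consists of a test $h_k$ and an unbiased sampler of
$$W_k(x)=\mathbb E_x\,g_k(X_{\sigma_k}),\qquad\text{where } g_k(y)=\mathbb E\,\mathrm{Pay}(y,\delta_k).$$
Here $\sigma_k\ge1$ is the first time accepted by $h_k$, and $W_k=g_k$ at terminal states. For $k\le0$, the test accepts only terminal states and we set $g_k=W_k=0$. At every level, $|g_k-g|\le\delta_k$.

The first routine makes stopping opportunities rare. It discards an opportunity when an equally good one is very likely to follow. Opportunities leading to large subtrees are kept without a fine evaluation.

> **Algorithm 1: the test $\mathrm{Thin}(p,j,m,R,\bar w)$ at a nonterminal state $x$**
>
> Let $\Delta=\delta_j$. To *label* a state $y$, check that $w(y)\le\bar w$ and that a run of $p$ accepts $y$. If both hold, compute an estimate $\hat u$ of $g(y)-W_j(y)$ with error $\Delta/(mR)$ and assign the label $\lfloor R\hat u/\Delta\rfloor$. Otherwise assign no label.
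>
> 1. Accept if $w(x)>\bar w$ or if a run of $h_j$ accepts $x$.
> 2. Label $x$. Reject if it has no label or if $\hat u<-\Delta$. Accept if $\hat u>3\Delta$.
> 3. Otherwise run $R$ independent *probes*. A probe simulates the chain from $x$ until the first later state accepted by $h_j$, and labels the states strictly in between.
> 4. Accept exactly when some probe finds no state with the label of $x$.

The second routine applies this thinning repeatedly. Coarse, cheap levels are used while opportunities are numerous, and finer levels once few remain.

> **Algorithm 2: level $k+1$ from the levels up to $k\ge0$**
>
> Let $\delta=\delta_k$, $\theta=\delta/8$ and $m_*=2^{22}$.
>
> 1. Start with the test $q\equiv1$. Let $i$ start at $\lceil\log_2n\rceil$ and repeatedly replace it by $\lfloor i/2\rfloor$, ending after the stage $i=0$. At stage $i$, set
> $$q\leftarrow\mathrm{Thin}\big(q,\ k-i,\ 2^{24+8i},\ 2^{7+2i},\ n2^{-i-1}\big).$$
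> 2. Let the test $p$ run $q$ twice and $h_k$ once, and accept if any run accepts.
> 3. At a nonterminal state $x$, the test $h_{k+1}$ runs $p$ and rejects if $p$ does. Otherwise it computes an estimate $\hat v$ of $g(x)-C^p(x)$ with error $\theta/m_*$, as in Lemma 2. It accepts with probability $\min(1,\hat v^+/\theta)$.
> 4. To sample $W_{k+1}(x)$, simulate until $\sigma=\sigma_{k+1}$. Also run $h_k$ at each step, with outcomes $J_t\in\{0,1\}$. Form
> $$W_k(x)+(g_{k+1}-W_k)(X_\sigma)-\sum_{t=1}^{\sigma}J_t\,(g_k-W_k)(X_t), \tag{2}$$
> replacing each function value by an independent unbiased sample. Average a sufficiently large constant number of copies.

To estimate $Q(x,a)$ with error $\zeta\le1$, TSS returns one sample of $W_k(X_0)$, where $\zeta/6<\delta_k\le\zeta/3$.

## 4 THEORETICAL ANALYSIS

Below, $c$ is an absolute constant and $0<\varepsilon\le1/2$.

**Theorem 1.** *Suppose $\mathbb EZ\le n$. Given $n$, $\varepsilon$ and the simulator, one can estimate $V^*$ with error $\varepsilon$, and execute a policy of value at least $V^*-\varepsilon$, at total cost at most $(n/\varepsilon)^c$.*

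Polynomial dependence on both parameters is necessary. Finding one rewarding leaf in a deterministic binary tree takes $\Omega(n)$ calls, and estimating a Bernoulli mean takes $\Omega(\varepsilon^{-2})$.

The next theorem allows an arbitrarily large scenario tree. A *guide* is a possibly randomised procedure that maps the history at time $t$ to weights $\rho_t(a)\ge0$ with $\sum_a\rho_t(a)\le1$. For $L\ge1$, define
$$V(L,T)=\sup_\pi\ \mathbb E^\pi\Big[r\cdot\mathbf 1\Big\{\text{the episode ends within $T$ steps and }\prod_t\rho_t(a_t)\ge 1/L\Big\}\Big].$$
Here $r$ is the terminal payoff, and policies may observe the guide's outputs.

**Theorem 2.** *For every planning problem and guide, one can estimate $V(L,T)$ with error $\varepsilon$, and execute a policy of value at least $V(L,T)-\varepsilon$, using at most $T(L/\varepsilon)^c$ expected calls to the simulator and the guide.*

Both theorems follow from the budgeted case.

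**Proposition 3.** *There are absolute constants $\Lambda,\lambda,\alpha$ such that, for $b(x,a)=n$ and $0<\zeta\le1$, TSS estimates $Q(x,a)$ with error $\zeta$ at cost at most $\Lambda n^\lambda\zeta^{-\alpha}$.*

### 4.1 Proof Overview

Write $e=g-C$. Continuing at a state loses $e^+$ and stopping loses $e^-$, the positive and negative parts of $e$. Stopping times may be randomised and never exceed the terminal time. For nonterminal $x$ and $\sigma\ge1$, telescoping gives
$$D_x(\sigma):=C(x)-\mathbb E_xV(X_\sigma)=\mathbb E_x\sum_{1\le t<\sigma}e^+(X_t). \tag{3}$$
This is the value lost by waiting until $\sigma$. For $f\ge0$, define
$$\|f\|_\delta=\sup_{x,\sigma}\ \frac{\mathbb E_x\sum_{t=1}^\sigma f(X_t)}{1+D_x(\sigma)/\delta}.$$
It measures how much of $f$ accumulates per $\delta$ of lost value. For a test $p$, let $\kappa_\delta(p)$ be this norm applied to the expected cost of running $p$ at a state.

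Call level $k$ *good* if the following hold.

- **(G1)** $C(x)-\mathbb E_xg(X_{\sigma_k})\le\delta_k$ for every nonterminal $x$.
- **(G2)** $\|h_k\|_{\delta_k}\le5$.
- **(G3)** $\|h_k(e^-)^2+(1-h_k)(e^+)^2\|_{\delta_k}\le m_*\delta_k^2$.
- **(G4)** The sampler of $W_k$ is unbiased and has variance at most $\delta_k^2$.

Let $c_k$ be the larger of $\kappa_{\delta_k}(h_k)$ and the supremum over states of the sampler's cost. Levels $k\le0$ are good and have $c_k=0$. For (G3), this uses $e^+\le1$ and $D_x(\sigma)\le1$.

We prove Proposition 3 by induction on $n$. By (1), we may thus assume that $\mathrm{Pay}(y,\zeta)$ has error $\zeta$ and costs at most $\Lambda w(y)^\lambda\zeta^{-\alpha}$. Constants hidden by $O(\cdot)$ are absolute. In particular, they do not depend on $\Lambda$, $\lambda$ or $\alpha$.

**Lemma 1 (Thinning).** *Let level $j$ be good, let $\Delta=\delta_j$, and let $m,R$ be positive integers with $\|p\|_\Delta\le m$. Put $Y=2mR$ and assume $\Delta\le Y$. Then $q=\mathrm{Thin}(p,j,m,R,\bar w)$ satisfies*

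1. $V^q\ge V^p-8\Delta/R$;
2. $\|q\|_\Delta\le40R^2+n/\bar w$;
3. $\kappa_\Delta(q)\le Y^5\big[\kappa_\Delta(p)+n+c_j+\Lambda\bar w^\lambda(Y/\Delta)^\alpha\big]$.

In the remaining lemmas, all levels up to $k$ are assumed good.

**Lemma 2 (Bounded lookahead).** *The estimate in step 3 of Algorithm 2 can be computed from $O(1)$ simulations up to the next acceptance by $p$, $O(1)$ samples of $W_k$, and $O(1)$ calls $\mathrm{Pay}(\cdot,\zeta')$ with $\zeta'=\Omega(\delta_k)$.*

**Lemma 3 (Improvement).** *Level $k+1$ is good.*

**Lemma 4 (Cost).** *If $\lambda\ge10\alpha+261$, then*
$$c_{k+1}\le A\sum_{i\ge0}2^{260(i+1)}c_{k-i}+An^{261}+A_\alpha\Lambda(n/2)^\lambda\delta_k^{-\alpha},$$
*where $A$ is absolute and $A_\alpha$ depends only on $\alpha$.*

**Proof of Proposition 3.** Choose the constants in this order:

- $\alpha$, so that $A\sum_{i\ge0}2^{(260-\alpha)(i+1)}\le1/2$;
- $\lambda\ge10\alpha+261$, so that $4\cdot6^\alpha A_\alpha\le2^\lambda$;
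- $\Lambda=4\cdot6^\alpha A$.

Put $\Gamma=An^{261}+A_\alpha\Lambda(n/2)^\lambda$. By Lemmas 3 and 4 and induction on $k$, every level is good and $c_k\le2\Gamma\delta_k^{-\alpha}$.

The output has bias at most $2\delta_k$ and standard deviation at most $\delta_k$, so its error is at most $\zeta$. Its cost is at most $2\Gamma(6/\zeta)^\alpha\le\Lambda n^\lambda\zeta^{-\alpha}$. For $n=1$ there are no recursive calls, so the same argument starts the induction. ∎

## 5 APPLICATIONS TO BELIEF TREES

Consider a BAMDP with any prior, any observation space and horizon $T$. Its return is normalised to $[0,1]$.

**Corollary 4 (Freely timed switches).** *Let a generator propose $N$ candidate policies at each hyper-state. Consider agents that start with a candidate and replace it by a currently proposed one at most $k$ times, where $1\le k\le T$. The times and replacements may depend on all observations. The best such agent can be matched within $\varepsilon$ using*
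$$\big(N(\mathrm eNT/k)^k/\varepsilon\big)^{O(1)}$$
*expected calls to the simulator and generator. On the fixed $H$-stage schedule of DSS, $T(N^H/\varepsilon)^{O(1)}$ calls suffice.*

*Proof.* The scenario tree has depth $O(T)$ and at most $N\sum_{j\le k}\binom TjN^j\le N(\mathrm eNT/k)^k$ leaves. Since $T\le(\mathrm eT/k)^k$, Theorem 1 gives the first claim. For the second, apply Theorem 2 with the uniform guide and $L=N^H$. ∎

In both bounds, the exponent of $1/\varepsilon$ is independent of the number of switches or stages.

Next, let $\rho(a\mid\omega)$ be the probability that Thompson sampling selects $a$ at $\omega$, and let $v^\pi$ be the Bayesian value of a policy $\pi$.

**Corollary 5 (Thompson-guided search).** *With $(LT/\varepsilon)^{O(1)}$ expected simulator calls and Thompson samples, one can execute a policy of Bayesian value at least*
$$\sup_\pi\Big\{v^\pi-\mathbb P^\pi\Big(\prod_{t<T}\rho(a_t\mid\omega_t)<1/L\Big)\Big\}-\varepsilon .$$

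*Proof.* Use as guide the action frequencies in $\lceil8T^3L/\varepsilon\rceil$ Thompson samples. Fix a policy $\pi$ that ignores these samples. If its chosen action has $\rho\ge1/L$, Chebyshev's inequality shows that its frequency is below $(1-\frac1{2T})\rho$ with probability at most $\varepsilon/(2T)$. Thus, except with probability $\varepsilon/2$, a true product of at least $1/L$ yields an empirical product of at least $1/(2L)$. Apply Theorem 2 with $2L$ and $\varepsilon/2$. ∎

Consequently, near-Bayes-optimal planning has polynomial cost whenever the Bayes-optimal action sequence typically has inverse-polynomial probability under Thompson sampling. No assumption on the drift of the belief is needed.

## 6 DISCUSSION AND FUTURE WORK

A candidate generator only needs to keep the one-scenario tree small. Once it does, closed-loop planning has polynomial cost, however many decisions lie on a path. This does not make unrestricted Bayes-optimal planning polynomial, since the unrestricted scenario tree is exponentially large.

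The result concerns complexity, and we report no experiments. The exponent produced by Lemma 2 is astronomically large, so TSS is not practical as written. The main questions left open are the true exponent and whether the cost can be made nearly linear in $n$ for every tree.

## References

- Belomestny, D., Ladkau, M. and Schoenmakers, J. (2015). Multilevel simulation based policy iteration for optimal stopping: convergence and complexity. *SIAM/ASA J. Uncertainty Quantification*.
- Cetin, S., Chen, Y. and Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- Chen, Y. and Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
- Duff, M. (2002). *Optimal Learning*. PhD thesis, University of Massachusetts Amherst.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
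- Grill, J.-B., Valko, M. and Munos, R. (2016). Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS*.
- Grover, D., Basu, D. and Dimitrakakis, C. (2020). Bayesian reinforcement learning via deep, sparse sampling. *AISTATS*. arXiv:1902.02661.
- Haugh, M. and Kogan, L. (2004). Pricing American options: a duality approach. *Operations Research*.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kearns, M., Mansour, Y. and Ng, A. (1999a). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *IJCAI*.
- Kearns, M., Mansour, Y. and Ng, A. (1999b). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Kolodko, A. and Schoenmakers, J. (2006). Iterative construction of the optimal Bermudan stopping time. *Finance and Stochastics*.
- Orseau, L., Lelis, L., Lattimore, T. and Weber, T. (2018). Single-agent policy tree search with guarantees. *NeurIPS*.
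- Rogers, L. C. G. (2002). Monte Carlo valuation of American options. *Mathematical Finance*.
- Sleator, D. and Tarjan, R. (1983). A data structure for dynamic trees. *J. Computer and System Sciences*.
- Somani, A., Ye, N., Hsu, D. and Lee, W. S. (2013). DESPOT: online POMDP planning with regularization. *NeurIPS*.
- Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- Wang, T., Lizotte, D., Bowling, M. and Schuurmans, D. (2005). Bayesian sparse sampling for on-line reward optimization. *ICML*.

## A Proofs of the Lemmas

We use four elementary facts.

**(F1)** The norm is subadditive, and $\|f\|_{\delta'}\le\|f\|_\delta$ for $\delta'\le\delta$. By (3), $\|\min(e^+,\delta)\|_\delta\le\delta$.

**(F2)** If $\xi_t\ge0$ is freshly generated at $X_t$ with mean $f(X_t)$, then $\mathbb E\sum_{t\le\sigma}\xi_t=\mathbb E\sum_{t\le\sigma}f(X_t)$. This holds even if $\sigma$ depends on these variables, since $\{t\le\sigma\}$ is decided before $\xi_t$ is generated.

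**(F3)** For a good level, $D_x(\sigma_k)\le\delta_k$ and $|W_k-C|\le2\delta_k$. Hence $\mathbb E_x\sum_{t=1}^{\sigma}f(X_t)\le2\|f\|_{\delta_k}$ whenever $\sigma\le\sigma_k$.

**(F4)** If $J_t$ are the outcomes of $h_k$ along the chain, then
$$W_k(X_t)+\sum_{s=1}^tJ_s\,(g_k-W_k)(X_s)$$
is a martingale. Indeed, $W_k(x)=\mathbb E_x[(W_k+h_k(g_k-W_k))(X_1)]$.

### Proof of Lemma 1

Write $u=g-W_j$ and $\zeta=\Delta/(mR)$. Call a time *marked* if $h_j$ accepts there. Let $f_l(x)$ be the probability that a probe from $x$ finds no label $l$.

**Value.** Run $q$ along the chain, starting at time $0$. For the analysis, draw the outcomes of $p$ and $h_j$ even where $q$ does not need them. Let $\tau$ be the optimal rule restricted to $p$, namely the first time at which $p$ accepts and $g\ge C^p$. If $X_\tau$ is nonterminal, let $\mu$ be the first marked time after $\tau$. Define $\tau'$ as follows.

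- If $q$ accepts at $\tau$ in step 1 or 2, or $X_\tau$ is terminal, put $\tau'=\tau$.
- If it rejects because $\hat u<-\Delta$, put $\tau'=\mu$.
- Otherwise $\tau$ has a label $l$. Let $\tau'$ be the first accepted time in $[\tau,\mu)$ with label $l$. If there is none, put $\tau'=\mu$ and call this a *failure*.

The rule $\tau'$ stops only where $q$ accepts. By backward induction its value is at most $V^q$, even though it sees the internal randomness of the tests.

We first bound the failure probability. Condition on the third case and on $l$. Let $B_t$ be the event that $t\in[\tau,\mu)$ has label $l$, reaches step 3, and follows no accepted time of label $l$ in that interval. Since $l\ge-R$, no time with label $l$ is rejected in step 2.

Given the past and $B_t$, time $t$ is rejected with probability $(1-f)^R$, where $f=f_l(X_t)$. Independently, it is the last time before $\mu$ with label $l$ with probability $f$. Since $Rf(1-f)^R\le1-(1-f)^R$,
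$$\mathbb P(\text{failure})\le\mathbb E\sum_t\mathbf 1_{B_t}\,f(1-f)^R\le\frac1R\,\mathbb E\sum_t\mathbf 1_{B_t}\big(1-(1-f)^R\big)\le\frac1R .$$
The last step holds because the events "$B_t$ occurs and $t$ is accepted" are disjoint.

Now let $\xi_t=|\hat u_t-u(X_t)|$ at labelled times, and $\xi_t=0$ elsewhere. We have $\mathbb E\xi_\tau\le\zeta$, because $\tau$ does not depend on these estimates. By (F3), $\mathbb E\sum_{\tau<t<\mu}\xi_t\le2m\zeta$.

The first case loses nothing. In the other two, put $S_t=W_j(X_t)$ for $\tau\le t<\mu$ and $S_\mu=g_j(X_\mu)$. This is a martingale by (F4). Hence the expected loss from replacing $\tau$ by $\tau'$ is the expectation of
$$u(X_\tau)-\big(g(X_{\tau'})-S_{\tau'}\big).$$
This quantity is at most:

- $u(X_\tau)+\Delta\le\xi_\tau$ in the second case;
- $\Delta/R+\xi_\tau+\sum_{\tau<t<\mu}\xi_t$ in the third case without failure;
- $4\Delta+\xi_\tau$ on failure.

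The expected loss is therefore at most $5\Delta/R+(1+2m)\zeta\le8\Delta/R$.

**Number of acceptances.** Step 1 and the terminal states contribute at most $5+n/\bar w$ to the norm, by (G2) and (1).

If $\hat u>3\Delta$, then (F3) implies that $e^+\ge\Delta/2$ or $|\hat u-u|\ge\Delta/2$. So step 2 accepts with probability at most $2\min(e^+,\Delta)/\Delta+2p\zeta/\Delta$. This function has norm at most $4$.

At most $4R+1$ labels can reach step 3. Let $\pi_l(x)$ be the probability that labelling $x$ gives $l$. Step 4 accepts with probability at most $R\sum_l\pi_l(x)f_l(x)$, summed over those labels.

Fix $\sigma$, continue the chain to its end, and attach independent marks and labels to it. Split time into segments beginning at time $0$ and at each mark. Then $\pi_l(X_t)f_l(X_t)$ is the conditional probability that $t$ is the last time with label $l$ in its segment. Each segment has at most one such time per label. By (G2), the expected number of segments beginning by time $\sigma$ is at most $6(1+D_x(\sigma)/\Delta)$.

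Step 4 thus contributes at most $6R(4R+1)\le30R^2$. Adding the contributions proves the second claim.

**Cost.** One estimate $\hat u$ uses $Y^2$ samples of $W_j$ and one payoff call with error $\Delta/Y$. It costs at most
$$E=Y^2c_j+\Lambda\bar w^\lambda(Y/\Delta)^\alpha.$$
By (F3), a probe costs at most $n+2c_j+2\kappa_\Delta(p)+2mE$. Estimates and probes are started only where $p$ accepts, so
$$\kappa_\Delta(q)\le c_j+\kappa_\Delta(p)+m\big[E+R\big(n+2c_j+2\kappa_\Delta(p)+2mE\big)\big].$$
Since $Y\ge2$, the third claim follows. ∎

### The tests in Algorithm 2

The hypotheses of Lemma 1 hold at every stage of step 1. At the first stage, $\|1\|_\Delta\le n\le2^i$. Stage $i$ produces a test of norm at most $2^{20+4i}$. The stage before $i$ has index at most $2i+1$, so by (F1) the input to stage $i$ has norm at most $2^{24+8i}$.

Stage $i$ has $\Delta=2^i\delta$ and loses at most $2^{-i}\delta/16$ in value. These losses sum to at most $\theta$. The final test $q$ and the test $p\ge q$ therefore satisfy
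$$0\le V-V^p\le V-V^q\le\theta,\qquad 0\le C-C^p\le\theta,\qquad \|p\|_\delta\le m_*. \tag{4}$$

Below, $J_t$ is the outcome of a run of $h_k$ at $X_t$, and its loss is
$$\ell_t=J_t\,e^-(X_t)+(1-J_t)\,e^+(X_t).$$

### Proof of Lemma 2

Let $\nu\ge1$ be the first time accepted by $p$. Take $J_t$ from the run of $h_k$ in step 2, so that $\nu\le\sigma_k$. On nonterminal states, define
$$C_0=W_k-\delta,\qquad C_d(x)=\mathbb E_x\max(g,C_{d-1})(X_\nu).$$
Put $C_d=g$ at terminal states.

The function $C^p$ is a fixed point of this recursion. Since $p$ accepts whenever $J_t=1$, we have $C-3\delta\le C_0\le C^p$. It follows that $C^p-3\delta\le C_d\le C^p$ for every $d$.

Let $\tau\ge1$ be the optimal rule restricted to $p$. By (4), $D_x(\tau)\le\theta$, so this rule sees at most $2m_*$ accepted states in expectation. It passes the first $d$ of them with probability at most $2m_*/d$. Following it in the truncated recursion gives
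$$0\le C^p-C_d\le6m_*\delta/d.$$
Fix an absolute constant $d$ for which this is at most $\theta/(3m_*)$.

By (F4), $C_d(x)=W_k(x)+\mathbb E_xF$, where
$$F=\big[\max(g,C_{d-1})-J_\nu g_k-(1-J_\nu)W_k\big](X_\nu).$$
We have $|F|\le\ell_\nu+6\delta$. Thus (G3) and (F3) give $\mathbb EF^2=O(\delta^2)$.

To estimate $C_d(x)$ with error $\zeta'$, average enough copies of $F$ to make the sampling error at most $\zeta'/6$. This takes $O((\delta/\zeta')^2)$ copies. Estimate $W_k(x)$, and each of the four function values in each copy, with error $\zeta'/6$:

- for $W_k$ and $g_k$, average unbiased samples;
- for $g$, call Pay;
- for $C_{d-1}$, recurse, ending at $C_0=W_k-\delta$.

Minkowski's inequality bounds the total error by $\zeta'$.

Take $\zeta'=\theta/(3m_*)$ and estimate $g(x)$ with the same error. Together with the truncation, the error is at most $\theta/m_*$. Both $d$ and $\delta/\zeta'$ are absolute constants, so the recursion makes $O(1)$ calls, all with error parameter $\Omega(\delta)$. ∎

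### Proof of Lemma 3

Write $h'=h_{k+1}$ and $\sigma'=\sigma_{k+1}$. Let $J'_t$ and $\ell'_t$ be the outcomes and losses of $h'$. Put $v=g-C^p$, $\xi=|\hat v-v|$ and $\zeta=\theta/m_*$.

**(G1).** Telescoping $V^p$ gives
$$C^p(x)-\mathbb E_xg(X_{\sigma'})=\mathbb E_x\sum_{t=1}^{\sigma'}\big[h'v^-+(p-h')v^+\big](X_t).$$
Suppose $p$ accepts a nonterminal state. If $h'$ accepts, then $\hat v>0$ and $v^-\le\xi$. If it rejects, then $v^+\le\hat v^++\xi$. Moreover,
$$\hat v^+\big(1-\min(1,\hat v^+/\theta)\big)\le\theta\min(1,\hat v^+/\theta).$$
Each summand is therefore at most $p\zeta+\theta h'$. The expected sum of $h'$ up to $\sigma'$ is one.

Let $U=C(x)-\mathbb E_xg(X_{\sigma'})$. Since $D_x(\sigma')\le U$, (4) yields
$$U\le\theta+m_*\zeta(1+U/\delta)+\theta=3\delta/8+U/8.$$
Hence $U\le3\delta/7\le\delta_{k+1}$.

**(G2).** At nonterminal states, $h'\le p(v^++\zeta)/\theta$. For any $\sigma$,
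$$\mathbb E_x\sum_{1\le t<\sigma}(pv^+)(X_t)=C^p(x)-\mathbb E_xV^p(X_\sigma)\le D_x(\sigma)+\theta.$$
Bound the term at time $\sigma$ by one and write $D=D_x(\sigma)$. Then
$$\mathbb E_x\sum_{t=1}^\sigma h'(X_t)\le1+\frac{D+\theta}{\theta}+\Big(1+\frac D\delta\Big)=3+\frac{9D}\delta\le5\Big(1+\frac D{\delta_{k+1}}\Big).$$

**(G3).** When $p$ accepts, the decision of $h'$ loses at most $\xi+\theta$. For an acceptance this follows from $\hat v>0$ and (4). For a rejection it follows from $\hat v<\theta$ and $C^p\le C$. These cases contribute at most $p\,\delta^2/16$ to the expected squared loss.

Also, $V^q\le V-(1-q)e^+$, so (4) gives $(1-q)e^+\le\theta$. Because $p$ runs $q$ twice,
$$(1-p)(e^+)^2\le\big((1-q)e^+\big)^2\le\delta\min(e^+,\delta).$$
By (F1), the norm in (G3) is at most $(m_*/16+1)\delta^2\le m_*\delta_{k+1}^2$.

**(G4).** Let $G$ be expression (2) without its first term. By (F4), $\mathbb EG=W_{k+1}(x)-W_k(x)$, which proves unbiasedness.

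By (F3), $G$ differs from $\sum_{t\le\sigma'}(J'_t-J_t)e(X_t)$ by at most $3\delta(1+\sum_{t\le\sigma'}J_t)$. When $J'_t\ne J_t$, one of the two decisions loses $|e(X_t)|$. Therefore
$$|G|\le3\delta+\sum_{t=1}^{\sigma'}\psi_t,\qquad\text{where }\psi_t=\ell_t+\ell'_t+3\delta J_t.$$

We have $\ell_t\le\delta J_t+\min(e^+(X_t),\delta)+\ell_t^2/\delta$, and likewise for $\ell'_t$. Now use $D_x(\sigma')\le\delta/2$, fact (F1), and (G2) and (G3) for both levels. Uniformly in the starting state,
$$\mathbb E_x\sum_{t\le\sigma'}\psi_t=O(\delta),\qquad \mathbb E_x\sum_{t\le\sigma'}\psi_t^2=O(\delta^2).$$
By the Markov property, the expected sum remaining after any time is also $O(\delta)$. Expanding the square, with all sums ending at $\sigma'$,
$$\mathbb E\Big(\sum_t\psi_t\Big)^2=\mathbb E\sum_t\psi_t^2+2\,\mathbb E\sum_t\psi_t\sum_{s>t}\psi_s=O(\delta^2).$$

Replacing function values by independent samples adds variance $O(\delta^2)\,\mathbb E(1+\sum_tJ_t)=O(\delta^2)$. Averaging $O(1)$ copies brings the variance below $\delta_{k+1}^2$. ∎

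### Proof of Lemma 4

At stage $i$ of step 1, $Y=2^{32+10i}$. Stage $i$ and the later stages number at most $i+1$, and their indices sum to at most $2i$. The product of their factors $Y^5$ is thus at most $2^{260(i+1)}$.

Unrolling Lemma 1 with (F1) gives
$$\kappa_\delta(q)\le\sum_{i=0}^{\lceil\log_2n\rceil}2^{260(i+1)}\Big[n+c_{k-i}+\Lambda(n/2)^\lambda\,2^{-\lambda i}\,2^{(32+10i)\alpha}\,\delta^{-\alpha}\Big].$$
The first terms sum to $O(n^{261})$. Since $\lambda\ge10\alpha+261$, the third terms sum to at most $2^{261+32\alpha}\Lambda(n/2)^\lambda\delta^{-\alpha}$. This is where the threshold $\bar w$ is used: a stage that makes many accurate payoff calls makes them only on small subtrees.

Next, $\kappa_\delta(p)\le2\kappa_\delta(q)+c_k$. By (F3), a simulation up to the next acceptance by $p$ costs at most $n+2\kappa_\delta(p)$. Every payoff call made directly in steps 3 and 4 has error parameter $\Omega(\delta)$. By (1), it costs at most $P=A'_\alpha\Lambda(n/2)^\lambda\delta^{-\alpha}$, where $A'_\alpha$ depends only on $\alpha$.

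Lemma 2 and $\|p\|_\delta\le m_*$ now give
$$\kappa_{\delta_{k+1}}(h_{k+1})=O\big(\kappa_\delta(q)+c_k+n+P\big).$$
The sampler runs both tests along $O(1)$ paths with $D_x(\sigma_{k+1})\le\delta_{k+1}$. In expectation it makes $O(1)$ further calls to Pay and to the sampler of $W_k$. Its cost obeys the same bound, which proves the lemma. ∎

## B Proofs of the Theorems

### Proof of Theorem 2

Store the history and the guide's outputs in the state. Let $u$ be $L$ times the product of the weights of the actions taken so far. Retain an action $a$ only if $u\rho_t(a)\ge1$, and give it budget $\lfloor u\rho_t(a)\rfloor$. These budgets sum to at most $\lfloor u\rfloor$.

A nonterminal state at time $T$, or one with no retained action, becomes terminal with payoff zero. The resulting problem has value $V(L,T)$.

Replace each choice among several actions by successive binary choices between the first remaining action and the rest. The budget of a set of actions is the sum of their budgets, and terminal states have budget one. Pass automatically through states with a single retained action.

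This gives a budgeted problem, entered by an initial action of budget $\lfloor L\rfloor$. Each of its transitions uses $O(T)$ calls to the original simulator and guide. Proposition 3 gives the value estimate.

To act, estimate both action values with error $\varepsilon/(2L)$ at each binary choice, and select the larger estimate. Each choice loses at most $\varepsilon/L$ in expectation, and there are at most $L$ choices. After an artificial termination, act arbitrarily; payoffs are nonnegative, so nothing further is lost. The total number of calls is
$$O\big(T\cdot L\cdot L^\lambda(2L/\varepsilon)^\alpha\big).$$
Since $L/\varepsilon\ge2$, this has the stated form. ∎

### Proof of Theorem 1

We construct a guide under which the path of any fixed policy probably has inverse-polynomial weight. Put $\eta=\varepsilon/4$ and $T=\lceil n/\eta\rceil$.

**An ideal guide.** A *completion* of a history $h=(x_0,a_0,\dots,x_t)$ is a scenario tree containing this path, with all other successors drawn afresh. Define:

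- $z(h)$, the expected size of a completion;
- $\phi(h)$, the expected fraction of its leaves that lie in the subtree of $x_t$;
- $\phi(h,a)$, the expected fraction that lie below action $a$ at $x_t$.

Completions are almost surely finite for almost every history that a policy reaches. At nonterminal histories,
$$\sum_a\phi(h,a)=\phi(h),\qquad \phi(h,a)=\mathbb E_y\,\phi(h,a,y),$$
and $\phi(x_0)=1$. Set $\rho(a\mid h)=\phi(h,a)/\phi(h)$.

Fix a deterministic policy and run it inside a scenario tree. Given its history $h_t$, that tree is distributed as a completion of $h_t$. Hence $z(h_t)$ is a nonnegative martingale with mean at most $n$. By the identities above,
$$\phi(h_t)\Big/\prod_{s<t}\rho(a_s\mid h_s)$$
is a nonnegative martingale with mean one.

By the maximal inequality, with probability at least $1-2\eta$ the first martingale never exceeds $T$ and the second never exceeds $1/\eta$. On this event, the episode has at most $T$ steps and each visited state has at most $T$ actions. Jensen's inequality gives
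$$\phi(h_t),\ \phi(h_t,a)\ \ge\ \mathbb E[1/Z\mid h_t]\ \ge\ 1/T .$$
The path therefore has weight at least $\eta/T$.

**A computable guide.** Draw $\lceil16T^6/\eta\rceil$ completions. Abandon any that exceeds $8T^3$ nodes and record zero fractions for it. Average the fractions for each action and normalise them. Output zero weights if all averages vanish. This uses $(n/\varepsilon)^{O(1)}$ simulator calls at every history.

If $z(h)\le T$, abandonment changes each mean by at most $1/(8T^2)$, by Markov's inequality. By Chebyshev's inequality, each average differs from its mean by more than $1/(8T^2)$ with probability at most $\eta/T^2$. Take a union bound over at most $T$ steps and $T$ actions.

Outside a further event of probability $\eta$, every estimated $\phi(h_t,a)$ then has relative error at most $1/(4T)$. Each computed weight is at least $1-1/(2T)$ times the ideal one, so the path has computed weight at least $\eta/(2T)$.

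This holds for every deterministic policy, and randomised policies are mixtures of these. With $L=2T/\eta$, it follows that
$$V^*-3\eta\le V(L,T)\le V^*.$$
Theorem 2 with accuracy $\eta$ now gives the estimate and the policy, at total cost $(n/\varepsilon)^{O(1)}$. ∎
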